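\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\mini}{minimize}

\begin{document}

\title{\bf Convex Regression in Almost Linear Time\\ in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least squares estimator (LSE) of a convex function of $d$ variables solves a quadratic program with $n(n-1)$ constraints. We show that, for every fixed $d$, it can be computed without examining most of them. Suppose that the covariates are drawn from a bounded density with mild tail decay, or form a grid. Then, with high probability over the design and for all responses in $[0,1]$, a deterministic algorithm finds a convex function whose mean squared residual is within $\eps\ge 1/n$ of the minimum in time $n^{1+o(1)}/\eps$. Neither exponent depends on $d$. The result covers the unconstrained, Lipschitz and coordinate-wise monotone estimators. In particular, the optimization error can be made negligible relative to the minimax risk in time $n^{1+4/(d+4)+o(1)}$. The proof combines a greedy scheme, which needs $\lceil 30/\eps\rceil$ passes over any data set, with a new search tree for points whose heights increase over time. The same tree gives an $n^{1+o(1)}/\eps$ algorithm for optimal matching with quadratic cost.
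\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be observations in $\R^d\times\R$, to which we wish to fit a convex function by least squares \citep{SS11,LG12}. One often also asks the fit to be $L$-Lipschitz, or non-decreasing in the coordinates of a set $I\subset\{1,\dots,d\}$. All these cases are covered by requiring subgradients in
\[
G=\{\xi\in\R^d:\ \|\xi\|\le L,\ \ \xi_r\ge0\text{ for }r\in I\},\qquad 0<L\le\infty,
\]
where $\|\cdot\|$ is the Euclidean norm. The vector $\hat\theta$ of fitted values solves the quadratic program
\begin{equation}\label{eq:QP}
\mini_{\theta\in\R^n;\ \xi_1,\dots,\xi_n\in G}\ \|Y-\theta\|^2
\quad\text{s.t.}\quad \theta_i+\langle \xi_i,X_j-X_i\rangle\le\theta_j\ \text{ for all } i\ne j .
\end{equation}
The usual convex least squares estimator (LSE) corresponds to $L=\infty$ and $I=\emptyset$.

The obstacle to using this estimator on large samples is the number of constraints. \citet{MCIS19} developed splitting methods whose iterations cost $O(n^2)$ for fixed $d$, the price of reading the constraints once. Constraint generation and active set methods have since become very effective in practice \citep{BM21,LST22,CM24}, but they do not come with subquadratic bounds on the running time. For a penalized Lipschitz version, \citet{Sia22} proved that objective accuracy $\eps$ is reached in time $O(n^3/\eps)$. Recently \citet{SB26} showed that a nearest neighbor relaxation of a bounded Lipschitz version preserves the risk bound of the LSE. For $d>4$ it keeps about $n^{2-1/(2d-1)}$ constraints, and the relaxed program must still be solved. Other work replaces the LSE by a different estimator \citep{HD13,KP22}.

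We ask whether Problem~\eqref{eq:QP} itself can be solved in time close to linear in $n$. The dependence on the accuracy is an essential part of the question. When $L$ is bounded, one can reach accuracy $\eps$ by first binning the data into about $\eps^{-d}$ cells. But the accuracy that matters statistically is $n^{-2/d}$ or finer, and then there are more cells than observations. Our contributions are as follows.

\medskip\noindent{\bf Almost Linear Time:} For random designs and for grids, we solve Problem~\eqref{eq:QP} to accuracy $\eps\ge1/n$ in mean squared residual, for responses scaled to $[0,1]$, with
\[
\frac{n}{\eps}\,\exp\Big(O\big(\sqrt{\log n\,\log\log n}\,\big)\Big)
\]
operations (Theorem~\ref{thm:main}). The dimension enters only through the implied constant. Nothing else is assumed about the responses, and the output satisfies the shape constraints exactly. We know of no earlier bound that is almost linear in $n$ and has an exponent of $1/\eps$ independent of $d$.

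\medskip\noindent{\bf A Greedy Algorithm:} In Section~\ref{sec:greedy} we reduce Problem~\eqref{eq:QP} to $n\lceil30/\eps\rceil$ approximate evaluations of the convex minorant of $n$ points. This count does not depend on $d$, $L$ or the design. The heights of the points only increase during the run.

\medskip\noindent{\bf A Search Tree:} Evaluating the minorant requires finding points below a hyperplane in $\R^{d+1}$. General dynamic structures for this task are fast when $d\le2$ \citep{Chan10}. For larger $d$, the structure of \citet{AM95} spends about $n^{1-2/(\lceil d/2\rceil+1)}$ per operation, which approaches the cost of a full scan. In Section~\ref{sec:tree} we obtain amortized cost $n^{o(1)}$ in every dimension, for arbitrary increasing heights over a well spread design. This is the main step of the paper.

\medskip\noindent{\bf Consequences:} For $d\ge5$, the optimization error can be made negligible relative to the worst case risk of the LSE in time $n^{1+2/d+o(1)}$ (Section~\ref{sec:main}). When $d=10$ the whole computation takes time $n^{6/5+o(1)}$, whereas the relaxation mentioned above has about $n^{37/19}$ constraints. Section~\ref{sec:OT} gives an application to optimal matching.

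\paragraph{Context and Origins of the Ideas:} The greedy scheme is a cyclic block conditional gradient method on a dual problem. It is related to the methods of \citet{LJ13} and \citet{Bach15}, and to the iterated load balancing of \citet{Boob20}. The tree is in the spirit of the shallow cuttings of \citet{Mat92}. Its analysis adapts the volume argument behind Macbeath regions and economic cap coverings \citep{BL88}. That argument was brought to range searching by \citet{BCP93} and underlies the static approximation hierarchies of \citet{AFM17}. Those hierarchies are measured by their number of regions, a power of the inverse accuracy that grows with $d$. We instead bound the total number of design points in the regions, while the surface moves.

\medskip
Running times count arithmetic operations, square roots and comparisons on real numbers. We take $n\ge3$. The letter $C$ denotes constants that may change from line to line. They depend only on $d$ and on the constants $\kappa_0,\kappa,\kappa'$ in the assumptions. We write
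\[
\Gamma_n=\exp\big(C\sqrt{\log n\,\log\log n}\,\big)=n^{o(1)} .
\]

\section{A Greedy Algorithm for the Convex LSE}\label{sec:greedy}

After shifting and scaling the responses, and scaling $L$ accordingly, we may assume that $Y\in[0,1]^n$. Let $\K$ be the set of vectors $\theta$ that are feasible in~\eqref{eq:QP}. It consists of the values at the design points of finite maxima of affine functions with slopes in $G$. The set $\K$ is closed and convex, contains the constants, and is stable under adding constants and under coordinate-wise maxima. The LSE $\hat\theta$ is the projection of $Y$ on $\K$.

\subsection{The envelope subproblem}

Let $\sigma(x)=\sup_{\xi\in G}\langle\xi,x\rangle$. Fix \emph{prices} $w\in[1,\infty)^n$, an integer $k\ge1$ and an index $i$. For a probability vector $\lambda\in\R^n$, put
\[
\cost(\lambda)=\langle w,\lambda\rangle+k\,\sigma\Big(X_i-\sum_j\lambda_jX_j\Big).
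\]
Call an affine function $\ell$ \emph{admissible} if its slope lies in $kG$ and $\ell(X_j)\le w_j$ for all $j$. Such a function satisfies $\ell(X_i)\le\cost(\lambda)$ for every $\lambda$. When $G=\R^d$, the least cost is the value at $X_i$ of the greatest convex minorant of the points $(X_j,w_j)$.

\begin{mydef}
A pair $(\lambda,\ell)$ is \emph{$\delta$-accurate} for $(w,k,i)$ if $\lambda$ is a probability vector, $\ell$ is admissible, and $\cost(\lambda)\le\ell(X_i)+\delta w_i$.
\end{mydef}

In the algorithm, each observation in turn places one unit of load on the design as cheaply as it can, and load raises prices.

\medskip\noindent{\bf Algorithm 1} (with $T$ passes). Start from the load vector $m=0\in\R^n$.
\begin{enumerate}
\item For $k=1,\dots,T$, and within each pass for $i=1,\dots,n$: find a $\frac1{6T}$-accurate pair $(\lambda,\ell_{k,i})$ for $(w,k,i)$, where $w=\one+kY+m$, and update $m\leftarrow m+\lambda$.
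\item Return $\tilde\phi=\max\{0,\psi_1-1,\dots,\psi_n-1\}$, where
\[
\psi_i=\frac{2}{T(T+1)}\sum_{k=1}^T(\ell_{k,i}-1).
\]
\end{enumerate}
Since $G$ is convex, all slopes of $\tilde\phi$ lie in $G$. Every price $w_j$ is non-decreasing during the run and can be read in constant time.

\subsection{Rate of convergence}

The following theorem is proved in Section~\ref{pf:greedy}.

\begin{thm}\label{thm:greedy}
For every design, every $Y\in[0,1]^n$ and every $T\ge1$, the vector $\tilde\theta=(\tilde\phi(X_i))_{i\le n}$ belongs to $\K$ and satisfies
\[
\|\tilde\theta-\hat\theta\|^2\ \le\ \|Y-\tilde\theta\|^2-\|Y-\hat\theta\|^2\ \le\ \frac{30\,n}{T+1}.
\]
\end{thm}

It remains to solve the $nT$ subproblems at an average cost of $n^{o(1)}$ each.

\section{Searching among Rising Points}\label{sec:tree}

In this section each $X_j$ carries a height $y_j\in[0,1]\cup\{\infty\}$ that can be read in constant time. Between queries the heights may increase in any way. Fix $\delta\in(0,1]$. A \emph{slope query} gives $\xi\in\R^d$ and asks for an index $j$ with
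\begin{equation}\label{eq:slope}
y_j-\langle\xi,X_j\rangle\le\min_l\{y_l-\langle\xi,X_l\rangle\}+\delta ,
\end{equation}
or for a report that all heights are infinite. We assume that $\|\xi\|$ and $1/\delta$ are at most $n^{\kappa'}$.

\subsection{Regular designs}

We need that convex sets of small volume contain few design points. To include grids, we measure each set within its own affine hull. Sets of indices are identified with the corresponding sets of points.

\begin{mydef}\label{def:reg}
A set $S_0$ of design points is \emph{$\kappa$-spread} if each affine subspace $A$ can be given a non-negative multiple $\vol_A$ of its Lebesgue measure, equal to zero when $A$ is a point, so that $v(S):=\vol_{\aff S}(\conv S)$ satisfies
\begin{equation}\label{eq:spread}
v(S)\le v(S')\le\kappa n,\qquad |S|\le\kappa\,\big(v(S)+\log n\big)
\end{equation}
for all non-empty $S\subset S'\subset S_0$. A design of $n$ distinct points is \emph{$\kappa$-regular} if
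\begin{itemize}
\item[(i)] it comes with a partition into at most $\kappa\log n$ groups, each $\kappa$-spread;
\item[(ii)] $\|X_i\|\le n^\kappa$ for all $i$, and every non-zero minor of the matrix with rows $(1,X_i^\top)$ has absolute value at least $n^{-\kappa}$.
\end{itemize}
\end{mydef}

The algorithm uses the partition but never the function $v$. The next lemma is proved in Section~\ref{pf:reg}.

\begin{lem}\label{lem:reg}
In each of the following cases the design is $\kappa$-regular, with $\kappa$ depending only on $d$ and $\kappa_0$.

{\bf (a)} The $X_i$ are independent, with densities bounded by $\kappa_0(1+\|x\|)^{-d-1}$. Here the conclusion holds with probability at least $1-1/n$, and the groups are given by the shells $2^s\le1+\|x\|<2^{s+1}$.

{\bf (b)} The $X_i$ are distinct points of $\{0,1/M,\dots,1\}^d$, where $M^d\le\kappa_0n$. Here there is one group.
\end{lem}

Case (a) includes all bounded densities with bounded support, all log-concave densities, and multivariate $t$ densities with at least one degree of freedom.

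\subsection{The search tree}\label{sec:treealg}

We treat each group $S_0$ separately and keep the best of the answers. Choose $H=n^C$ so that $|\langle\xi,X_j\rangle|\le H/2-2$ for all queries and all $j$. A \emph{plane query} gives an affine function $\ell$ with $|\ell|\le H$ on $S_0$. A valid answer is either an index $j\in S_0$ with $y_j\le\ell(X_j)+\delta/2$, or the word ``none''. The latter is allowed only if $y_j>\ell(X_j)$ for all $j\in S_0$.

A slope query reduces to $O(\log n)$ plane queries $\ell=\beta+\langle\xi,\cdot\rangle$. At $\beta=-H/2$ the answer is ``none''. If it is also ``none'' at $\beta=H/2$, then all heights in $S_0$ are infinite. Otherwise bisection finds two intercepts at distance at most $\delta/2$, the lower answered by ``none'' and the upper by an index $j$. This index satisfies~\eqref{eq:slope} within $S_0$.

Let $B=\lceil\exp\sqrt{\log n\log\log n}\,\rceil$. Let $D$ be the least integer with $\delta B^D/4\ge H$, and put
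\[
h_s=\delta B^{D-s}/4,\qquad s=0,\dots,D .
\]
Then $1\le D\le C\sqrt{\log n/\log\log n}$. The tree has nodes at depths $0,\dots,D-1$ and is grown on demand. A node $\nu$ holds a non-empty list $S_\nu\subset S_0$ and an affine function $\ell_\nu$ on $\aff S_\nu$. Neither changes after the node is created. The root holds $S_0$ and the zero function. Whenever a query $\ell$ reaches a node $\nu$ of depth $s$, we will have
\begin{equation}\label{eq:inv}
|\ell-\ell_\nu|\le2h_s\ \text{ on }S_\nu,\qquad \{j\in S_0:\ y_j\le\ell(X_j)\}\subset S_\nu .
\end{equation}

\paragraph{Rounding a query:} When $\nu$ is created, we choose anchors $p_0,\dots,p_q\in S_\nu$, where $q=\dim\aff S_\nu$. They are chosen in order, with $(1,p_r)$ as far as possible from the linear span of its predecessors. For $j\in S_\nu$, write $(1,X_j)=\sum_r\alpha_r(1,p_r)$. Taking components along the $r$th Gram--Schmidt direction gives $|\alpha_r|\le1+\sum_{r'>r}|\alpha_{r'}|$. Hence $\sum_r|\alpha_r|\le2^{d+1}$.

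Now round the values of $\ell-\ell_\nu$ at the anchors down to multiples of $2^{-d-1}h_{s+1}$, interpolate affinely, and add $\ell_\nu$. The result $\bar\ell$ satisfies $|\ell-\bar\ell|\le h_{s+1}$ on $S_\nu$. By~\eqref{eq:inv}, at most
\[
N=(CB)^{d+1}
\]
different functions $\bar\ell$ occur at a node. For each of them the node keeps a pointer into $S_\nu$ and, eventually, a link.

\medskip\noindent{\bf Algorithm 2} (a query $\ell$ at a node $\nu$ of depth $s$). Put $h=h_{s+1}$ and compute $\bar\ell$.
\begin{enumerate}
\item If $s=D-1$, return some $j\in S_\nu$ with $y_j\le\bar\ell(X_j)+h$, or ``none'' if there is no such $j$.
\item If $s<D-1$ and some $j\in S_\nu$ has $y_j\le\bar\ell(X_j)-h$, return it.
\item Otherwise follow the link of $\bar\ell$. If $\bar\ell$ has no link yet, first compute
\[
W=\{j\in S_\nu:\ y_j\le\bar\ell(X_j)+h\}
\]
and set the link by the first rule that applies:
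\begin{enumerate}
\item If $W=\emptyset$, link to the answer ``none''.
\item If an existing child $\omega$ of $\nu$ has $W\subset S_\omega$ and $|\bar\ell-\ell_\omega|\le h$ on $S_\omega$, link to $\omega$.
\item Link to a new child $\omega$ with $\ell_\omega=\bar\ell$ and $S_\omega=\{j\in S_\nu:\ y_j\le\bar\ell(X_j)+2h\}$.
\end{enumerate}
\end{enumerate}

Property~\eqref{eq:inv} holds at the root. Its first part passes to a child by the triangle inequality. For the second part, suppose that $y_j\le\ell(X_j)$ now. Then $j\in S_\nu$ and $y_j\le\bar\ell(X_j)+h$. Heights only increase, so $j$ belonged to $W$ when the link was set. Hence the link does not lead to ``none'', and $j\in S_\omega$. The answers in Steps 1 and 2 are valid by~\eqref{eq:inv}, the bound $|\ell-\bar\ell|\le h$ and the identity $2h_D=\delta/2$. Thus Algorithm~2 is correct.

An index that fails the test of Step 1 or 2 for a given $\bar\ell$ fails it forever. The pointer of $\bar\ell$ therefore sweeps through $S_\nu$ only once. A node has at most $N$ children, so setting a link costs $O(N|S_\nu|)$. It follows that $Q$ plane queries cost
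\begin{equation}\label{eq:time}
O\Big(QD\log N+N^2\sum_\nu|S_\nu|\Big),
\end{equation}
where the sum is over all nodes ever created.

\subsection{The size of the tree}

A single point may belong to a great many lists, as happens at the tip of a cone. The next lemma, proved in Section~\ref{pf:pack}, shows that the total volume of the lists nevertheless grows slowly with the depth. The reason is that each child occupies a slab in $\R^{d+1}$ of thickness $2h$ around the rising minorant, and rule 3(b) keeps these slabs from overlapping much.

\begin{lem}\label{lem:pack}
Let $\nu$ be a node of depth $s\le D-2$ and let $h=h_{s+1}$. The children $\omega$ of $\nu$ with $\aff S_\omega=\aff S_\nu$ and $v(S_\omega)\ge1$ satisfy
\[
\sum_\omega v(S_\omega)\le C\log n\cdot\min\{B,\,1+1/h\}\cdot v(S_\nu).
\]
\end{lem}

The point is that $B$ appears to the first power, although the number of children can be a power of $B$ that grows with $d$.

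\paragraph{Computational Complexity:} Call a node \emph{large} if $v(S_\nu)\ge1$. By~\eqref{eq:spread}, the parent of a large node is large. Give a large node the weight $N^{\dim\aff S_\nu}v(S_\nu)$, and let $\Phi_s$ be the total weight at depth $s$. A node has at most $N$ children of lower dimension, and together they weigh no more than it does. Lemma~\ref{lem:pack} handles the other children, so
\[
\Phi_0\le N^d\kappa n,\qquad \Phi_{s+1}\le C\log n\cdot\min\{B,1+1/h_{s+1}\}\cdot\Phi_s .
\]
The minimum is at most $2$ when $h_{s+1}\ge1$. At most $1+\log_B(4/\delta)$ of the scales are below $1$, and together they contribute a factor of at most $4B/\delta$. Hence $\Phi_s\le(C\log n)^DN^dB\,n/\delta$ for every $s$.

After $Q$ plane queries there are at most $1+QD$ nodes. By~\eqref{eq:spread},
\[
\sum_\nu|S_\nu|\le\kappa\sum_s\Phi_s+\kappa(1+QD)(1+\log n).
\]
Each of $B$, $N$, $D$ and $(C\log n)^D$ is at most $\Gamma_n$. Substituting in~\eqref{eq:time}, and accounting for the groups and the bisection, we obtain the following theorem.

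\begin{thm}\label{thm:tree}
Let the design be $\kappa$-regular, let the heights $y_j\in[0,1]\cup\{\infty\}$ be non-decreasing in time, and let $n^{-\kappa'}\le\delta\le1$. Any sequence of $Q$ slope queries with $\|\xi\|\le n^{\kappa'}$ can be answered deterministically in total time $(n/\delta+Q)\,\Gamma_n$. The queries and the heights may depend on earlier answers.
\end{thm}

\section{Convex Regression and its Variants in Almost Linear Time}\label{sec:main}

Two lemmas connect Theorems~\ref{thm:greedy} and~\ref{thm:tree}. The subgradients of the unconstrained LSE can be very large near the boundary of the design. The first lemma, proved in Section~\ref{pf:slopes}, bounds them by a power of $n$, which is all that the tree needs.

\begin{lem}\label{lem:slopes}
There is $L_0=n^C$ such that, for every $\kappa$-regular design and every $Y\in[0,1]^n$, Problem~\eqref{eq:QP} has the same fitted values for all $L\in[L_0,\infty]$.
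\end{lem}

The second lemma is proved in Section~\ref{pf:sub}. It uses one search structure for each dyadic range of prices, and the ellipsoid method in the space of slopes.

\begin{lem}\label{lem:sub}
Suppose that the design is $\kappa$-regular, $L\le L_0$ and $T\le 30n$. Then Algorithm~1 can be run in total time $nT\,\Gamma_n$.
\end{lem}

Rescale the responses, replace $L$ by $\min\{L,L_0\}$, and run Algorithm~1 with $T=\lceil30/\eps\rceil$. Theorem~\ref{thm:greedy} and Lemmas~\ref{lem:reg}, \ref{lem:slopes} and~\ref{lem:sub} then give our main result.

\begin{thm}\label{thm:main}
Fix $d\ge1$ and $\kappa$. There is a deterministic algorithm with the following property. Its input is a $\kappa$-regular design, any $Y\in\R^n$, any $L\in(0,\infty]$ and $I\subset\{1,\dots,d\}$, and an accuracy $\eps\in[1/n,1]$. In time
\[
\frac n\eps\,\exp\big(C\sqrt{\log n\,\log\log n}\,\big)
\]
it returns a maximum $\tilde\phi$ of $n+1$ affine functions with slopes in $G$ such that
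\[
\frac1n\sum_{i=1}^n\big(\tilde\phi(X_i)-\hat\theta_i\big)^2\le
\frac1n\sum_{i=1}^n\big(Y_i-\tilde\phi(X_i)\big)^2-\frac1n\sum_{i=1}^n\big(Y_i-\hat\theta_i\big)^2\le\eps R^2,
\]
where $R=\max_iY_i-\min_iY_i$. In particular, this holds for the grids of Lemma~\ref{lem:reg}(b). For the random designs of Lemma~\ref{lem:reg}(a) it holds with probability at least $1-1/n$, simultaneously for all $Y$, $L$, $I$ and $\eps$.
\end{thm}

\begin{cor}\label{cor:stat}
Let the design be as in Lemma~\ref{lem:reg}. Let $Y_i=\phi(X_i)+e_i$, where $\phi$ is bounded on the covariate domain and the errors are sub-Gaussian with a fixed variance proxy. For any rate $r_n\in[(\log n)^2/n,1]$, one can compute in time $n^{1+o(1)}/r_n$ a function $\tilde\phi$ as above with
\[
\frac1n\sum_{i=1}^n\big(\tilde\phi(X_i)-\hat\theta_i\big)^2=o_{\mathbb P}(r_n).
\]
For random designs, the time bound holds with probability at least $1-1/n$.
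\end{cor}

Indeed, $R^2=O_{\mathbb P}(\log n)$, so it suffices to take $\eps=r_n/(\log n)^2$.

\begin{rem}
For the uniform design on a cube, the minimax risk over bounded Lipschitz convex functions has order $n^{-4/(d+4)}$. For $d\ge5$, the worst case risk of the Lipschitz LSE is $n^{-2/d}$ up to logarithmic factors \citep{KGGS24}. At these two rates, Corollary~\ref{cor:stat} gives the times $n^{1+4/(d+4)+o(1)}$ and $n^{1+2/d+o(1)}$. More generally, the time is subquadratic for $r_n=n^{-a}$ with any $a<1$.
\end{rem}

\begin{rem}
Concave fits and non-increasing coordinates are obtained by changing signs. The output is max-affine, so the smoothing procedures of \citet{MCIS19} apply to it unchanged.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} is an asymptotic statement for fixed $d$. The factor $\Gamma_n$ is large, and we make no claim about the speed of the tree at practical sample sizes. The dependence on $1/\eps$ is polynomial, so the theorem does not address exact solution. Theorem~\ref{thm:greedy} holds for all designs, but our bound on the cost of a pass requires regularity.
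\end{rem}

\section{Optimal Matching with Quadratic Cost}\label{sec:OT}

Prices also only rise in the auction algorithm of \citet{Ber88}, so Theorem~\ref{thm:tree} applies to it as well. \citet{ABRW18} gave an algorithm for quadratic transport that is nearly linear in $n$, with a power of $1/\eps$ that grows with $d$. The following corollary, proved in Section~\ref{pf:OT}, removes this growth when one of the two samples is regular.

\begin{cor}\label{cor:OT}
Let $X_1,\dots,X_n\in[0,1]^d$ be $\kappa$-regular, let $Z_1,\dots,Z_n\in[0,1]^d$ be arbitrary, and let $\eps\in[1/n,1]$. A permutation $\pi$ that minimizes $\frac1n\sum_i\|Z_i-X_{\pi(i)}\|^2$ up to an additive error $\eps$ can be found in time $n\,\Gamma_n/\eps$.
\end{cor}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:greedy}}\label{pf:greedy}

\begin{proof}
We have seen that $\tilde\theta\in\K$. The first inequality then holds because $\hat\theta$ is the projection of $Y$ on the convex set $\K$. We prove the second.

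Put $u=\hat\theta+\one$ and $\mu=u-Y$. The vector $\max\{\hat\theta,0\}$ lies in $\K$ and is at least as close to $Y$ as $\hat\theta$. Hence $\hat\theta\ge0$, and so $\mu\ge0$. Since $\K$ is stable under adding constants, $\langle\hat\theta-Y,\one\rangle=0$. Comparison with the constant $1/2$ gives $\|\hat\theta-Y\|^2\le n/4$, and therefore $\|\mu\|^2\le5n/4$. The optimality condition for the projection reads
\begin{equation}\label{eq:VI}
\langle\one,c-u\rangle\le\langle\mu,c-u\rangle\qquad\text{for all }c\in\K .
\end{equation}

Let $m^k$ be the load after pass $k$, with $m^0=0$. Fix $1\le t\le T$ and define
\[
A_t=\frac{t(t+1)}2,\qquad \bar m=\frac1{A_t}\sum_{k=1}^tm^k,\qquad \psi_i^t=\frac1{A_t}\sum_{k=1}^t(\ell_{k,i}-1).
\]
Put $a_j=\psi^t_j(X_j)$, $c_j=\max_i\psi_i^t(X_j)$ and $z=Y+\bar m$. Admissibility gives $\ell_{k,i}(X_j)-1\le kY_j+m_j^k$. Thus $c\in\K$ and $a\le c\le z$. Since $\mu\ge0$ and $z-u=\bar m-\mu$, inequality~\eqref{eq:VI} yields
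\begin{equation}\label{eq:gamma}
\gamma_t:=\langle\one,u-a\rangle+\langle\mu,\bar m-\mu\rangle\ge0 .
\end{equation}

Next consider step $(k,i)$, with load $m$ and prices $w$ before the step. Let $\hat\xi_i\in G$ be a subgradient of the LSE from~\eqref{eq:QP}. Then
\[
\sigma\Big(X_i-\sum_j\lambda_jX_j\Big)\ge\sum_j\lambda_j\langle\hat\xi_i,X_i-X_j\rangle\ge u_i-\langle u,\lambda\rangle .
\]
Also $\langle m,\lambda\rangle\ge\frac12\|m+\lambda\|^2-\frac12\|m\|^2-\frac12$, because $\|\lambda\|\le1$. The accuracy of the pair therefore gives
\[
\ell_{k,i}(X_i)-1+\frac{w_i}{6T}\ \ge\ \tfrac12\|m+\lambda\|^2-\tfrac12\|m\|^2-\tfrac12+k\big(u_i-\langle\mu,\lambda\rangle\big).
\]
In pass $k$, the terms $w_i$ add up to at most $\langle\one,\one+kY+m^k\rangle\le3Tn$. We sum over the first $t$ passes and use $\sum_{k\le t}k(m^k-m^{k-1})=(t+1)m^t-A_t\bar m$. This gives
\[
A_t\langle\one,a\rangle+nt\ \ge\ \tfrac12\|m^t\|^2+A_t\langle\one,u\rangle-(t+1)\langle\mu,m^t\rangle+A_t\langle\mu,\bar m\rangle .
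\]
Completing the square,
\begin{equation}\label{eq:key}
A_t\gamma_t+\tfrac12\|m^t-(t+1)\mu\|^2\le nt+\tfrac{t+1}2\|\mu\|^2\le\tfrac94\,nt .
\end{equation}
By~\eqref{eq:gamma}, \eqref{eq:key} and the triangle inequality, for every $t\le T$,
\[
\|m^t-t\mu\|^2\le\big(\sqrt{9/2}+\sqrt{5/4}\,\big)^2nt\le\tfrac{21}2\,nt .
\]
From now on take $t=T$. Jensen's inequality and~\eqref{eq:key} give
\begin{equation}\label{eq:two}
\|\bar m-\mu\|^2\le\sum_{k=1}^T\frac k{A_T}\Big\|\frac{m^k}k-\mu\Big\|^2\le\frac{21n}{T+1},\qquad 2\gamma_T\le\frac{9n}{T+1}.
\end{equation}

Finally, let $b_j=\tilde\theta_j+1=\max\{1,c_j\}$. We claim that
\[
(b_j-Y_j)^2-2b_j\le(z_j-Y_j)^2-2a_j .
\]
If $z_j\ge1$, this follows from $Y_j\le b_j\le z_j$ and $b_j\ge a_j$. If $z_j<1$, then $b_j=1$. The claim then follows because $x\mapsto(x-Y_j)^2-2x$ decreases on $(-\infty,1]$ and $a_j\le z_j$. Summing over $j$,
\begin{align*}
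\|Y-\tilde\theta\|^2-\|Y-\hat\theta\|^2&=\|b-Y\|^2-2\langle\one,b\rangle-\|\mu\|^2+2\langle\one,u\rangle\\
&\le\|\bar m\|^2-\|\mu\|^2+2\langle\one,u-a\rangle=\|\bar m-\mu\|^2+2\gamma_T .
\end{align*}
Now apply~\eqref{eq:two}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}\label{pf:reg}

\begin{proof}
(a) We have $\mathbb P(\|X_i\|>r)\le C/r$. So with probability at least $1-1/(3n)$, all points lie in the ball of radius $r=Cn^2$, which meets $O(\log n)$ shells.

Consider a minor that involves a non-constant column, and choose an entry in that column, say in row $i$. The minor is an affine function of this entry. Up to sign, its slope is a smaller minor that does not involve row $i$, with the empty minor equal to $1$. By induction, all minors are non-zero almost surely. Condition on the other rows. The probability that $\|X_i\|\le r$ and that the ratio of the two minors is below $\tau$ in absolute value is at most $C\tau r^{d-1}$. Take $\tau=n^{-C}$ and apply a union bound over the $O(n^{d+1})$ minors. Outside a further event of probability $1/(3n)$, all minors are at least $\tau^{d+1}$ in absolute value. This proves (ii).

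For the points in shell $s$, put $v(S)=n2^{-sd}\vol_d(\conv S)$, giving proper subspaces the zero measure. The first condition in~\eqref{eq:spread} is clear. For a simplex $\Delta$ spanned by $d+1$ design points, let $\Delta^*$ be the set where all its barycentric coordinates are at least $-1$. Then $\vol_d\Delta^*=(d+2)^d\vol_d\Delta$.

Condition on the vertices of $\Delta$. The number of other points that lie in both $\Delta^*$ and shell $s$ is a sum of independent indicators. Its mean is at most $\rho=\kappa_0n2^{-sd}\vol_d\Delta^*$. By the exponential Markov inequality, it exceeds $2\rho+x$ with probability at most $e^{-x}$. Take $x=C\log n$. With probability at least $1-1/(3n)$, the bound $2\rho+x$ holds for all simplices and all the $O(\log n)$ shells.

Let $S$ be a set of more than $d$ design points in shell $s$, and let $\Delta$ be a simplex of largest volume with vertices in $S$. It is non-degenerate, since the minors are non-zero. By maximality, the barycentric coordinates of every point of $S$ lie in $[-1,1]$, so $S\subset\Delta^*$. Hence $|S|\le C(v(S)+\log n)$. For $|S|\le d$ this bound is trivial.

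(b) All minors are integer multiples of $M^{-d}$, which gives (ii). Let $A$ be an affine subspace of dimension $q\ge1$ spanned by points of the lattice $M^{-1}\mathbb Z^d$. Normalize $\vol_A$ so that a fundamental cell of the lattice in $A$ has volume $q!$. Every $q$-dimensional lattice simplex in $A$ then has volume at least $1$.

If $\aff S=A$, then $\conv S$ has a triangulation that uses all points of $S$, and it has at least $|S|-q$ simplices. Thus $|S|\le v(S)+d$, which also holds for singletons. Adding to $S$ a lattice point of $A$ does not decrease $v$. Adding one outside $A$ multiplies $v$ by a positive integer, the lattice height of the resulting pyramid. So $v$ is monotone, and comparison with the full grid gives $v\le d!\,M^d\le Cn$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pack}}\label{pf:pack}

\begin{proof}
We consider only the children described in the lemma, and may assume that there is one. We work in $A=\aff S_\nu$, with the measure $\vol=\vol_A$. This measure is non-zero, and the dimension $q$ of $A$ satisfies $1\le q\le d$. Let $P=\conv S_\nu$, so that $\vol P=v(S_\nu)$.

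For a child $\omega$, let $f_\omega$ be the greatest convex minorant of the points $(X_j,y_j)$ with $j\in S_\nu$ and $y_j<\infty$, using the heights at the time when $\omega$ was created. It takes values in $[0,1]$ on the convex hull of these $X_j$, and equals $+\infty$ elsewhere. If $\omega$ is older than $\omega'$, then $f_\omega\le f_{\omega'}$. Put
\[
g_\omega=2+(f_\omega-\ell_\omega)/h,\qquad U_\omega=\{x\in A:\ g_\omega(x)\le5\}.
\]
Step 2 of Algorithm~2 had failed when $\omega$ was created, so $g_\omega\ge1$ everywhere. By rule 3(c), $g_\omega\le4$ on $S_\omega$. Thus $U_\omega$ is a convex body in $A$ with $S_\omega\subset U_\omega\subset P$. By John's theorem, there are a point $c_\omega$ and an ellipsoid $E_\omega$ centered at the origin such that
\[
c_\omega+E_\omega\subset U_\omega\subset c_\omega+dE_\omega .
\]
Let $\|\cdot\|_\omega$ be the norm with unit ball $E_\omega$.

\medskip\emph{Step 1: linear growth.} We claim that
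\begin{equation}\label{eq:growth}
\max\{1,\|x-c_\omega\|_\omega\}\le2d\,g_\omega(x)\qquad\text{for all }x\in A .
\end{equation}
This is clear if $x\in U_\omega$ or $g_\omega(x)=\infty$. Otherwise take $p\in S_\omega$. By convexity, the point $p+(x-p)/(g_\omega(x)-4)$ lies in $U_\omega$. Hence $\|x-p\|_\omega\le2d(g_\omega(x)-4)$. Since $\|p-c_\omega\|_\omega\le d$, the claim follows.

\medskip\emph{Step 2: siblings are separated.} We claim that if $\omega$ is older than $\omega'$, then
\begin{equation}\label{eq:sep}
\max_{c_\omega+E_\omega}|\ell_{\omega'}-\ell_\omega|>\frac h{8d}.
\end{equation}
Suppose not, and let $a=(\ell_{\omega'}-\ell_\omega)/h$. Since $a$ is affine, \eqref{eq:growth} gives
\[
|a(x)|\le\frac{\max\{1,\|x-c_\omega\|_\omega\}}{8d}\le\frac{g_\omega(x)}4\qquad\text{for all }x\in A.
\]
In particular, $|\ell_{\omega'}-\ell_\omega|\le h$ on $S_\omega$.

Let $j$ belong to the set $W$ computed just before $\omega'$ was created. Let $y_j^{\circ}$ be its height when $\omega$ was created, and put $b=2+(y_j^{\circ}-\ell_\omega(X_j))/h$. Then $g_\omega(X_j)\le b$. Heights only increase, so $y_j^\circ\le\ell_{\omega'}(X_j)+h$. Therefore
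\[
b\le3+a(X_j)\le3+b/4 .
\]
Thus $b\le4$, which says that $j\in S_\omega$. So $W\subset S_\omega$ and rule 3(b) applied. This contradicts the creation of $\omega'$.

\medskip\emph{Step 3: bounded overlap.} Attach to each child the slab
\[
\Sigma_\omega=\{(x,t)\in A\times\R:\ x\in c_\omega+\tfrac12E_\omega,\ \ |t-\ell_\omega(x)|\le h\}.
\]
Its volume is at least $2h(2d)^{-d}v(S_\omega)$. We have $d^{-d}\le\vol E_\omega\le\kappa n$. So the children can be split into $O(\log n)$ classes, within each of which $\vol E_\omega$ varies by a factor of at most $2$. We claim that a point $(x,t)$ lies in at most $C$ slabs of a given class.

Let $\mathcal F$ be the set of children in the class whose slabs contain $(x,t)$. Denote its oldest member by the subscript $0$. Let $\omega\in\mathcal F$ and $e\in\frac12E_\omega$. Then $|\ell_\omega(x)-\ell_0(x)|\le2h$. Moreover $x\pm e\in U_\omega$, so
\begin{equation}\label{eq:sandwich}
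\ell_0-h\le f_0\le f_\omega\le\ell_\omega+3h\qquad\text{at }x+e\text{ and at }x-e .
\end{equation}
Adding the upper bounds at the two points gives $g_0(x+e)+g_0(x-e)\le14$. By~\eqref{eq:growth},
\[
2\|e\|_0\le\|x+e-c_0\|_0+\|x-e-c_0\|_0\le28d .
\]
Thus $E_\omega\subset28d\,E_0$. Choose coordinates in which $E_0$ is the unit ball. The semi-axes of $E_\omega$ are at most $28d$ and their product is at least $1/2$. Hence also $E_0\subset CE_\omega$.

Equip the $(q+1)$-dimensional space of affine functions on $A$ with the norm $\|a\|_*=\max_{x+E_0}|a|$. By~\eqref{eq:sandwich}, the function $\ell_0-\ell_\omega$ is at most $4h$ on $x+\frac12E_\omega$. It is at least $-2h$ at the center $x$, so its absolute value on this set is at most $8h$. Since $E_0\subset CE_\omega$, we get
\[
\|\ell_\omega-\ell_0\|_*\le Ch\qquad\text{for all }\omega\in\mathcal F .
\]
On the other hand, $c_\omega+E_\omega\subset x+\frac32E_\omega\subset x+42d\,E_0$. So~\eqref{eq:sep} gives
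\[
\|\ell_{\omega'}-\ell_\omega\|_*\ge\frac h{336d^2}\qquad\text{for distinct }\omega,\omega'\in\mathcal F .
\]
Comparing volumes of balls in this normed space shows that $|\mathcal F|\le C$.

\medskip\emph{Step 4: the available room.} Let $(x,t)\in\Sigma_\omega$. Then $x\in U_\omega\subset P$, so $f_\omega(x)\in[0,1]$ and $-h\le f_\omega(x)-\ell_\omega(x)\le3h$. Hence $-4h\le t\le1+2h$.

In addition, $\ell_\omega$ is the rounding of a query that satisfied~\eqref{eq:inv} at $\nu$. Hence $|\ell_\omega-\ell_\nu|\le(2B+1)h$ on $P$, and so $|t-\ell_\nu(x)|\le(2B+2)h$.

The union of all the slabs therefore has volume at most $v(S_\nu)\min\{1+6h,(4B+4)h\}$. By Step 3, the sum of their volumes is at most $C\log n$ times this quantity. Dividing by $2h(2d)^{-d}$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slopes}}\label{pf:slopes}

\begin{proof}
Let $\hat\theta$ be the solution for $L=\infty$. Since $\|\hat\theta-Y\|^2\le n/4$, its entries are at most $1+\sqrt n$ in absolute value. Fix $i$. The linear system in $(\beta,\xi)$
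\[
\beta+\langle\xi,X_i\rangle=\hat\theta_i,\qquad\beta+\langle\xi,X_j\rangle\le\hat\theta_j\ \ (j\ne i),\qquad\xi_r\ge0\ \ (r\in I)
\]
is feasible. It therefore has a basic solution, in which some variables vanish and the others solve a non-singular square subsystem with equality. Up to sign, the determinant of this subsystem is $1$ or a non-zero minor of the matrix with rows $(1,X_j^\top)$. Cramer's rule and Definition~\ref{def:reg}(ii) give $\|\xi\|\le n^C=:L_0$. So $\hat\theta$ is feasible, and hence optimal, for every $L\ge L_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sub}}\label{pf:sub}

\begin{proof}
Put $\delta=1/(24T)$. Prices are non-decreasing and lie in $[1,3nT]$. For each power of two $t\in[1,6nT]$, we keep a copy of the structure of Theorem~\ref{thm:tree}, with tolerance $\delta$ and heights
\[
y_j=\begin{cases}\max\{w_j/t,\,1/2\}&\text{if }w_j\le t,\\ \infty&\text{otherwise.}\end{cases}
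\]
These heights are non-decreasing and are computed from the prices when needed.

Given $\xi\in kG$, query copy $t$ with the slope $\xi/t$. If $t/2\le w_l\le t$ for some $l$, the answer $j$ satisfies
\[
w_j-\langle\xi,X_j\rangle\le ty_j-\langle\xi,X_j\rangle\le w_l-\langle\xi,X_l\rangle+\delta t\le(1+2\delta)w_l-\langle\xi,X_l\rangle .
\]
Among the answers of all the copies, let $j(\xi)$ minimize $w_j-\langle\xi,X_j\rangle$. Every price lies in one of the ranges $[t/2,t]$, and $kG$ is convex and contains the origin. Hence
\[
\ell_\xi(x)=\frac{w_{j(\xi)}+\langle\xi,x-X_{j(\xi)}\rangle}{1+2\delta}
\]
is admissible.

To solve the subproblem $(w,k,i)$ we use the ellipsoid method in $\R^d$ and recover a dual solution from its cuts. This is a standard device; see \citet{NOR10}. Each step of the method cuts the current ellipsoid through its center and encloses the retained half in a new ellipsoid. The volume shrinks by a factor depending only on $d$.

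We start from the ball of radius $kL$, whose volume is at most $2^d\vol_d(kG)$. If the center $\xi$ is outside $kG$, we retain a half that contains all points of $kG$ in the ellipsoid. If $\xi\in kG$, we compute $j=j(\xi)$ and retain
\[
\{\xi':\ \langle\xi'-\xi,X_i-X_j\rangle\ge0\}.
\]
If $j=i$ we stop instead, since the point mass at $i$ and $\ell_\xi$ then form a $2\delta$-accurate pair.

Otherwise run $C\log n$ steps, and let $J$ be the set of indices returned. Let $V$ be the largest value of $(1+2\delta)\ell_\xi(X_i)$ over the visited centers $\xi\in kG$, and let $\ell$ be the corresponding $\ell_\xi$. Define
\[
F(\xi')=\min_{j\in J}\{w_j+\langle\xi',X_i-X_j\rangle\}.
\]
Every point of $kG$ that has been cut off satisfies $F\le V$. Put $\rho=\delta/(1+4TL_0n^\kappa)$. If $C$ is large enough, the final ellipsoid has volume less than $\rho^d\vol_d(kG)$. In particular $J\neq\emptyset$. Let $\xi^*$ maximize $F$ over $kG$. Some point of $(1-\rho)\xi^*+\rho\,kG$ has been cut off, and $F$ varies by at most $\delta$ on this set, which contains $\xi^*$. By the minimax theorem,
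\[
\min\{\cost(\lambda):\ \lambda\text{ supported on }J\}=\max_{kG}F\le V+\delta .
\]

The left side is the minimum of an explicit convex function over a simplex of dimension $O(\log n)$. Indeed, $\sigma(x)=L\|x'\|$, where $x'$ is obtained from $x$ by replacing $x_r$ with $\max\{x_r,0\}$ for $r\in I$. The Lipschitz constant of this function is at most $n^C$. A second use of the ellipsoid method therefore finds, in time $(\log n)^C$, a vector $\lambda$ supported on $J$ with
\[
\cost(\lambda)\le V+2\delta=(1+2\delta)\ell(X_i)+2\delta\le\ell(X_i)+4\delta w_i .
\]
The last inequality uses $\ell(X_i)\le w_i$ and $w_i\ge1$. Since $4\delta=1/(6T)$, the pair $(\lambda,\ell)$ is accurate enough.

Updating $m$ and the running sum for $\psi_i$ costs $O(\log n)$. Over the whole run, each of the $O(\log n)$ copies receives $O(nT\log n)$ queries of norm at most $TL_0$, and $n/\delta=24nT$. By Theorem~\ref{thm:tree}, the total time is at most $nT\,\Gamma_n$.
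\end{proof}

\subsection{Proof of Corollary~\ref{cor:OT}}\label{pf:OT}

\begin{proof}
Start with prices $p_j=0$ and the empty matching. While some $Z_i$ is unmatched, find $j$ that minimizes $\|Z_i-X_j\|^2+p_j$ up to $\eps/2$. Match $Z_i$ to $X_j$, release the previous partner of $X_j$, and raise $p_j$ by $\eps/2$.

Before each step, some $X_l$ has never been matched and so has price $0$. Hence prices never exceed $d+\eps$, and there are $O(n/\eps)$ steps. At the final prices, the partner of each $Z_i$ is within $\eps$ of its best choice. We sum these inequalities against an optimal permutation. The prices cancel, and the average cost is within $\eps$ of the minimum.

Each step is a slope query with $\xi=2Z_i/(2d+1)$ and tolerance $\eps/(4d+2)$, for the non-decreasing heights $y_j=(\|X_j\|^2+p_j)/(2d+1)\in[0,1]$. Theorem~\ref{thm:tree} gives the running time.
\end{proof}

\end{document}
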